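\documentclass[10pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{A Short Proof of the Estimation Error Bound\\ for Voter Model Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $\ell_1$-regularized maximum likelihood estimator of the interaction matrix of a discrete-time voter model, computed from independent realizations that are observed until consensus. Vojnovic and Zhou bounded its error by means of restricted strong convexity, metric entropy, and tail bounds for sums of consensus times. We give a short, self-contained proof of their theorem that uses none of these. One application of Chebyshev's inequality places the Gram matrix of the observed states between one half and three halves of its mean. The lower inequality gives the curvature of the likelihood, and the upper inequality bounds the variance of the score. The dynamics then enter only through the first two moments of the consensus time. We obtain the theorem with the same regularization parameter and probability, with a smaller constant, and under only one of its two conditions on the sample size.
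\end{abstract}

\section{Introduction}

The voter model describes a population in which individuals form opinions by imitating one another \citep{HL75}. In discrete time, each of $n$ nodes holds an opinion in $\{0,1\}$. At every step, all nodes simultaneously and independently choose a node and copy its opinion, with node $u$ choosing node $v$ with probability $a^*_{u,v}$. The inference problem is to recover the matrix $A^*=(a^*_{u,v})$ from the opinions alone, without seeing who copied whom.

Once all nodes agree, the process stops producing information. The data therefore consist of $m$ independent realizations, each ending at its consensus time. The main theorem of \citet[Theorem~4.2]{VZ22} bounds the squared Frobenius error of the regularized maximum likelihood estimator for such data by an explicit multiple of $1/m$. Their proof has to contend with two features of the data: states within a realization are dependent, and the total number of states is random.

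In this paper we handle both features with a single estimate. The Gram matrix of the observed states is a sum of $m$ independent, identically distributed matrices, one for each realization. Their entries are bounded by the consensus times, whatever the dependence within a realization. A variance calculation thus shows that the whole matrix is close to its mean, and this controls the curvature of the likelihood as well as the size of the noise.

\subsection{Related work}

The closest work is \citet{VZ22}; see also Chapter~1 of the thesis of \citet{Z23}. We know of no other proof of their theorem. They apply the general result of \citet{NRWY12} on regularized $M$-estimators, which requires a bound on the score and restricted strong convexity. For the score, they combine the Azuma--Hoeffding inequality with a tail bound for the sum of $m$ consensus times. For restricted strong convexity, they adapt an argument of \citet{P19}: concentration in a fixed direction, a metric entropy bound for a data-dependent metric, a union bound over a net, and three cases according to the size of the error. Chebyshev's inequality appears inside this argument, where it is applied to the sum of the entries of the Gram matrix to check a side condition of the entropy bound. Our starting point is that the same sample size suffices to apply it to the entire matrix, which makes the rest of that argument unnecessary. We also take from \citet{VZ22} the Lyapunov function and the drift computation used in Section~\ref{sec:consensus}.

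\citet{PH15} analyzed regularized likelihood for a class of cascade models that includes the voter model. Their bounds are stated in terms of the number of observed steps, under a restricted eigenvalue condition that they transfer from the expected Hessian to the observed one. \citet{HRW16} treated generalized linear autoregressive processes, using martingale and covering arguments. \citet{DHS25} found the sample size threshold for a different problem, the exact recovery of a directed Erd\H{o}s--R\'enyi graph from voter trajectories. The benefit of independence across trajectories is studied in general settings by \citet{TFS22} and \citet{S25}.

The individual tools that we use are standard. The final deterministic step is the basic inequality for the Lasso, as in \citet{BTW07}. Deducing eigenvalue conditions from closeness to the expected Gram matrix is discussed by \citet{vdGB09}, and \citet{HRR15} work on an event on which the Gram matrix is bounded below and the martingale noise is small. Exponential supermartingales with a random variance term go back at least to \citet{F75}; see \citet{HRMS20} for a unified account. Our contribution is to combine these tools into a direct proof. Apart from textbook facts, everything we use is proved below.

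\subsection{Summary of our contributions}

Suppose that $A^*$ has $s$ non-zero entries, each at least $\alpha$. Let $\tau$ be the consensus time, and let $\sigma$ be the smallest eigenvalue of the expected Gram matrix of one realization. We show that if $m\geq n^2\E[\tau^2]/(\delta\sigma^2)$ and the regularization parameter satisfies $\lambda\geq\alpha^{-1}\sqrt{3m\E[\tau]\log(2n^2/\delta)}$, then
$$
\|\hat A-A^*\|_F\leq\frac{8\sqrt{s}\,\lambda}{m\sigma}
$$
with probability at least $1-5\delta$. Substituting bounds on $\E[\tau]$ and $\E[\tau^2]$ gives the theorem of Vojnovic and Zhou, without the first of their two sample size conditions. The proof consists of three short lemmas: one on the moments of $\tau$, one deterministic inequality for the likelihood, and one probability estimate. It also shows that the regularizer can be omitted when the estimator is constrained to be substochastic.

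\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up the model and the notation. Section~\ref{sec:consensus} bounds the two moments of the consensus time. Section~\ref{sec:estimation} derives the general error bound, Theorem~\ref{thm:general}, and from it the main result, Theorem~\ref{thm:main}. The two lemmas of that section are proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model formulation}

Let $n\geq2$, and let $A^*$ be an irreducible, aperiodic $n\times n$ stochastic matrix with rows ${a^*_u}^\top$. Write $\pi$ for its stationary distribution and $\pi^*=\min_u\pi_u$, so that $0<\pi^*\leq1/2$. Let $S$ be the set of positions of the non-zero entries of $A^*$, let $s=|S|$, and let $\alpha>0$ be a lower bound on these entries.

A \emph{realization} is a Markov chain $(X_t)_{t\geq0}$ on $\{0,1\}^n$ whose initial state has an arbitrary distribution $\mu$. Given $X_t$, the coordinates $X_{t+1,u}$ are independent Bernoulli variables with means ${a^*_u}^\top X_t$. The states in $C=\{\mathbf 0,\mathbf 1\}$ are absorbing, and the \emph{consensus time} is $\tau=\min\{t\geq1:X_t\in C\}$. We observe $m$ independent realizations $(X^{(i)}_t)_{0\leq t\leq\tau_i}$, $i=1,\ldots,m$.

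The error bound involves two further quantities. With $V_a(x)=a^\top x\,(1-a^\top x)$, the first is
\begin{equation}
\Phi=\min_{x\in\{0,1\}^n\setminus C}\frac{\sum_{u=1}^n\pi_u^2V_{a^*_u}(x)}{V_\pi(x)}.
\label{equ:phi}
\end{equation}
The second is the smallest eigenvalue of the correlation matrix
\begin{equation}
M=\frac{1}{\E[\tau]}\E\left[\sum_{t=0}^{\tau-1}X_tX_t^\top\right].
\label{equ:M}
\end{equation}
The theorem to be proved divides by $\Phi$ and by $\lmin(M)$, so both are taken to be positive throughout. Lemma~\ref{lm:tau} below shows that $\E[\tau]$ is then finite. We set
$$
\sigma=\E[\tau]\,\lmin(M).
$$
In the notation of \citet{VZ22}, $\Phi$ is $\Phi_{A^*}$ and $\E[\tau]$ is $\E^0[\tau]$. By their equation (2.2), $M$ is the stationary correlation matrix of their extended voter process, which they write as $\E[X_0X_0^\top]$. We need only the formula (\ref{equ:M}).

\subsection{Miscellaneous definitions}

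For real matrices, put $\langle B,D\rangle=\sum_{u,v}B_{u,v}D_{u,v}$ and $\|B\|_F^2=\langle B,B\rangle$. The entrywise norms are $\|B\|_{1,1}=\sum_{u,v}|B_{u,v}|$ and $\|B\|_\infty=\max_{u,v}|B_{u,v}|$. We write $B\preceq D$ if $D-B$ is positive semi-definite. The rows of matrices $A$ and $\Delta$ are denoted by $a_u^\top$ and $\Delta_u^\top$.

\section{Consensus time}
\label{sec:consensus}

The following two estimates are all that we need to know about convergence to consensus.

\begin{lm}
\label{lm:tau}
For every initial distribution $\mu$,
$$
\E[\tau]\leq\frac{1}{\Phi}\left(\log\left(\frac{1}{2\pi^*}\right)+2\right)
\quad\hbox{and}\quad
\E[\tau^2]\leq\frac{1}{\pi^*\Phi^2}.
$$
\end{lm}

\begin{proof}
Given $X_t=x$, the variable $\pi^\top X_{t+1}$ has mean $\pi^\top A^*x=\pi^\top x$ and variance $\sum_u\pi_u^2V_{a^*_u}(x)$. Hence
$$
0\leq\E[V_\pi(X_{t+1})\mid X_t=x]=V_\pi(x)-\sum_{u=1}^n\pi_u^2V_{a^*_u}(x)\leq(1-\Phi)V_\pi(x),
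$$
where all terms vanish if $x\in C$. In particular $\Phi\leq1$. We have $V_\pi\leq1/4$ everywhere and $V_\pi\geq\pi^*(1-\pi^*)\geq\pi^*/2$ outside $C$. So, by Markov's inequality, for every integer $t\geq1$,
$$
\P[\tau>t]\leq\frac{2}{\pi^*}\E[V_\pi(X_t)]\leq\frac{(1-\Phi)^t}{2\pi^*}.
$$
The final bound also holds for $t=0$, because $2\pi^*\leq1$. With $k=\lceil\Phi^{-1}\log(1/(2\pi^*))\rceil$, summing over $t$ gives
\begin{align*}
\E[\tau]&=\sum_{t\geq0}\P[\tau>t]\leq k+\frac{(1-\Phi)^k}{2\pi^*\Phi}\leq k+\frac1\Phi,\\
\E[\tau^2]&=\sum_{t\geq0}(2t+1)\P[\tau>t]\leq\frac{2-\Phi}{2\pi^*\Phi^2}.
\end{align*}
Since $k\leq\Phi^{-1}(\log(1/(2\pi^*))+1)$, both claims follow.
\end{proof}

\section{Parameter estimation}
\label{sec:estimation}

\subsection{Parameter estimation error upper bound}

For a real $n\times n$ matrix $A$, let $r^{(i)}_{t,u}(A)$ be the probability that $A$ assigns to the observed update of node $u$. It equals $a_u^\top X^{(i)}_t$ if $X^{(i)}_{t+1,u}=1$, and $1-a_u^\top X^{(i)}_t$ otherwise. The log-likelihood is
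$$
\ell(A)=\sum_{i=1}^m\left(\log\mu(X^{(i)}_0)+\sum_{t=0}^{\tau_i-1}\sum_{u=1}^n\log r^{(i)}_{t,u}(A)\right).
$$
We put $\ell(A)=-\infty$ if some $r^{(i)}_{t,u}(A)$ lies outside $(0,1]$, since then $A$ either excludes the data or does not define probabilities. Almost surely, $\ell(A^*)$ is finite. The estimator $\hat A$ is any minimizer of
$$
\mathcal L_\lambda(A)=-\ell(A)+\lambda\|A\|_{1,1}
$$
over a parameter set $\Theta$. This set is arbitrary, provided that it contains $A^*$, because we will use only that $\mathcal L_\lambda(\hat A)\leq\mathcal L_\lambda(A^*)$.

For one realization, write $p_{t,u}={a^*_u}^\top X_t$ and define the vector $\xi_t$ by
$$
\xi_{t,u}=\frac{X_{t+1,u}}{p_{t,u}}-\frac{1-X_{t+1,u}}{1-p_{t,u}}\quad\hbox{if }0<p_{t,u}<1,
\qquad\xi_{t,u}=0\quad\hbox{otherwise}.
$$
The \emph{Gram matrix} and the \emph{score} of the data are
$$
G=\sum_{i=1}^m\sum_{t=0}^{\tau_i-1}X^{(i)}_t{X^{(i)}_t}^\top
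\quad\hbox{and}\quad
W=\sum_{i=1}^m\sum_{t=0}^{\tau_i-1}\xi^{(i)}_t{X^{(i)}_t}^\top.
$$
By (\ref{equ:M}), $\E[G]=m\E[\tau]M$, so $\lmin(\E[G])=m\sigma$.

The first lemma bounds the likelihood in terms of these two matrices. It is a consequence of the strong concavity of the logarithm on $(0,1]$.

\begin{lm}
\label{lm:lik}
Almost surely, for every real $n\times n$ matrix $A=A^*+\Delta$,
$$
\ell(A^*)-\ell(A)\geq\frac12\sum_{u=1}^n\Delta_u^\top G\Delta_u-\langle W,\Delta\rangle.
$$
\end{lm}

The second lemma controls both matrices at once. Its proof shows that $\frac12\E[G]\preceq G\preceq\frac32\E[G]$ with high probability. The left inequality bounds $\lmin(G)$. The right inequality bounds the diagonal entries of $G$, and $G_{v,v}/\alpha^2$ serves as a variance for the martingale $W_{u,v}$.

\begin{lm}
\label{lm:event}
Let $\delta\in(0,1]$, and suppose that
\begin{equation}
m\geq\frac{n^2\E[\tau^2]}{\delta\sigma^2}.
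\label{equ:m}
\end{equation}
Then, with probability at least $1-5\delta$,
\begin{equation}
\lmin(G)\geq\frac{m\sigma}{2}
\quad\hbox{and}\quad
\|W\|_\infty\leq\lambda_0:=\frac1\alpha\sqrt{3m\E[\tau]\log\left(\frac{2n^2}{\delta}\right)}.
\label{equ:event}
\end{equation}
\end{lm}

Together, the lemmas give an error bound in terms of the moments of $\tau$.

\begin{thm}
\label{thm:general}
Let $\delta\in(0,1]$, suppose that (\ref{equ:m}) holds, and let $\lambda\geq\lambda_0$. With probability at least $1-5\delta$, every matrix $A$ with $\mathcal L_\lambda(A)\leq\mathcal L_\lambda(A^*)$ satisfies
$$
\|A-A^*\|_F\leq\frac{8\sqrt s\,\lambda}{m\sigma}.
$$
\end{thm}

\begin{proof}
Assume (\ref{equ:event}) and put $\Delta=A-A^*$. The hypothesis on $A$ says that $\ell(A^*)-\ell(A)\leq\lambda(\|A^*\|_{1,1}-\|A\|_{1,1})$. By Lemma~\ref{lm:lik},
$$
\frac{m\sigma}{4}\|\Delta\|_F^2
\leq\langle W,\Delta\rangle+\lambda\left(\|A^*\|_{1,1}-\|A\|_{1,1}\right)
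\leq\lambda\sum_{u,v}\left(|\Delta_{u,v}|+|a^*_{u,v}|-|a_{u,v}|\right).
$$
The summand is zero for $(u,v)\notin S$ and at most $2|\Delta_{u,v}|$ for $(u,v)\in S$. By the Cauchy--Schwarz inequality, the right-hand side is at most $2\lambda\sqrt s\,\|\Delta\|_F$, and the claim follows.
\end{proof}

We can now deduce the main result, which is Theorem~4.2 of \citet{VZ22}.

\begin{thm}
\label{thm:main}
Define
$$
c_{n,\pi^*}^2=\left(\log\left(\frac{1}{2\pi^*}\right)+\log(2n^3)\right)\log(4n^3)
\quad\hbox{and}\quad
\lambda_m=2\sqrt2\,\frac{c_{n,\pi^*}}{\alpha\sqrt\Phi}\sqrt m,
$$
and suppose that
\begin{equation}
m\geq\frac{n^3}{\pi^*(\Phi\E[\tau])^2\lmin(M)^2}.
\label{equ:m2}
\end{equation}
With probability at least $1-5/n$, every minimizer $\hat A$ of $\mathcal L_{\lambda_m}$ over $\Theta$ satisfies
$$
\|\hat A-A^*\|_F^2\leq512\,\frac{s\,c_{n,\pi^*}^2}{\alpha^2(\Phi\E[\tau])^2\lmin(M)^2}\,\frac{\Phi}{m}.
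$$
\end{thm}

\begin{proof}
Take $\delta=1/n$. By the bound on $\E[\tau^2]$ in Lemma~\ref{lm:tau}, condition (\ref{equ:m2}) implies (\ref{equ:m}). By the bound on $\E[\tau]$ and $\log(2n^3)\geq\log16>2$,
$$
\lambda_m^2\geq\frac{8m\E[\tau]\log(4n^3)}{\alpha^2}\geq\lambda_0^2.
$$
Theorem~\ref{thm:general} therefore gives
$$
\|\hat A-A^*\|_F^2\leq\frac{64s\lambda_m^2}{m^2\sigma^2}=\frac{512\,s\,c_{n,\pi^*}^2}{\alpha^2\Phi\sigma^2m},
$$
which is the stated bound, since $\sigma=\E[\tau]\lmin(M)$.
\end{proof}

\subsection{Discussion and comparison with the earlier bound}

\citet{VZ22} assume two lower bounds on $m$, their conditions (4.10) and (4.11). The first is not needed here. The second is (\ref{equ:m2}) multiplied by a constant, which is slightly larger than $1$ in their proof. The regularization parameter, the probability and the form of the error bound are the same as theirs, with $512$ in place of the constant $4608$ obtained in their proof. We do not claim that the sample size (\ref{equ:m2}) is optimal.

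The direct argument also bypasses two steps of the earlier proof that would need repair. Their Lemma~4.2 assumes that $A^*+\Delta$ has the same support as $A^*$, which need not be true of $\hat A$. Their Lemma~C.1 applies the Azuma--Hoeffding inequality to a sum of absolute deviations, which is non-decreasing and in general not a supermartingale.

Finally, $\lambda_m$ depends on the unknown matrix through $\alpha$, $\Phi$ and $\pi^*$. For the natural parameter sets, no tuning is required.

\begin{cor}
Let $\delta\in(0,1]$, and suppose that (\ref{equ:m}) holds and that $\Theta$ consists of substochastic matrices. With probability at least $1-5\delta$, every maximizer $\hat A$ of $\ell$ over $\Theta$ satisfies
$$
\|\hat A-A^*\|_F^2\leq\frac{192\,s\log(2n^2/\delta)}{\alpha^2\,m\,\E[\tau]\,\lmin(M)^2}.
$$
\end{cor}

\begin{proof}
We have $\ell(\hat A)\geq\ell(A^*)$ and $\|\hat A\|_{1,1}\leq n=\|A^*\|_{1,1}$. Thus $\mathcal L_{\lambda_0}(\hat A)\leq\mathcal L_{\lambda_0}(A^*)$, and Theorem~\ref{thm:general} applies with $\lambda=\lambda_0$.
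\end{proof}

\appendix

\section{Parameter estimation}

\subsection{Proof of Lemma~\ref{lm:lik}}

We may assume that $\ell(A)$ and $\ell(A^*)$ are finite. Fix a realization, a time $t<\tau$ and a node $u$. Write $x=X_t$, $y=X_{t+1,u}$, $r=r_{t,u}(A)$ and $r^*=r_{t,u}(A^*)$. Then $r,r^*\in(0,1]$ and $r-r^*=(2y-1)\Delta_u^\top x$. The second derivative of $-\log$ is at least $1$ on $(0,1]$, so
$$
\log r^*-\log r\geq\frac12(r-r^*)^2-\frac{r-r^*}{r^*}.
$$
If $r^*<1$, then $0<p_{t,u}<1$ and $\xi_{t,u}=(2y-1)/r^*$, so $(r-r^*)/r^*=\xi_{t,u}\Delta_u^\top x$. If $r^*=1$, then $\xi_{t,u}=0$ and $(r-r^*)/r^*\leq0$. In both cases,
$$
\log r^*-\log r\geq\frac12(\Delta_u^\top x)^2-\xi_{t,u}\Delta_u^\top x.
$$
Summing over realizations, times and nodes proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:event}}

\paragraph{The Gram matrix}
Each entry of $G$ is a sum of $m$ independent variables, the $i$-th of which lies in $[0,\tau_i]$. Hence $\E[\|G-\E[G]\|_F^2]\leq n^2m\E[\tau^2]$. By Chebyshev's inequality and (\ref{equ:m}), the event $E=\{\|G-\E[G]\|_F\leq m\sigma/2\}$ satisfies
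$$
\P[E^c]\leq\frac{4n^2\E[\tau^2]}{m\sigma^2}\leq4\delta.
$$
The Frobenius norm dominates the operator norm, and $\lmin(\E[G])=m\sigma$. So on $E$ we have $\frac12\E[G]\preceq G\preceq\frac32\E[G]$. In particular, on $E$,
$$
\lmin(G)\geq\frac{m\sigma}{2}
\quad\hbox{and}\quad
G_{v,v}\leq N:=\frac32m\E[\tau]\ \hbox{ for all }v.
$$

\paragraph{The score}
Fix $u$, $v$ and a real number $\theta$, and consider one realization. If $0<p_{t,u}<1$, then $p_{t,u}$ and $1-p_{t,u}$ are both non-empty sums of positive entries of $A^*$, so both are at least $\alpha$. Thus, given $X_0,\ldots,X_t$, the variable $\xi_{t,u}$ always has mean zero and absolute value at most $1/\alpha$. By convexity of the exponential function,
$$
\E\left[e^{\theta\xi_{t,u}X_{t,v}}\mid X_0,\ldots,X_t\right]
\leq\cosh\left(\frac{\theta X_{t,v}}{\alpha}\right)
\leq\exp\left(\frac{\theta^2X_{t,v}^2}{2\alpha^2}\right).
$$
Since the event $\{\tau>t\}$ is determined by $X_0,\ldots,X_t$, the sequence
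$$
Y_k=\exp\left(\sum_{0\leq t<\min\{k,\tau\}}\left(\theta\xi_{t,u}X_{t,v}-\frac{\theta^2X_{t,v}^2}{2\alpha^2}\right)\right),\quad k\geq0,
$$
is a non-negative supermartingale with $Y_0=1$. Fatou's lemma gives $\E[Y_\tau]\leq1$. Multiplying over the $m$ independent realizations, we obtain
$$
\E\left[\exp\left(\theta W_{u,v}-\frac{\theta^2G_{v,v}}{2\alpha^2}\right)\right]\leq1.
$$
Take $\theta=\pm\alpha^2\lambda_0/N$. On $E\cap\{\pm W_{u,v}>\lambda_0\}$, the exponent exceeds $\alpha^2\lambda_0^2/(2N)=\log(2n^2/\delta)$. By Markov's inequality, this event has probability at most $\delta/(2n^2)$. Summing over the two signs and the $n^2$ pairs $(u,v)$ gives $\P[E\cap\{\|W\|_\infty>\lambda_0\}]\leq\delta$. Therefore (\ref{equ:event}) fails with probability at most $4\delta+\delta$. \qed

\end{document}
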